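# Lower bounds for the basis-free evaluation of functions of a Hermitian–definite pencil

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be Hermitian positive definite and $B$ Hermitian. The matrix $Af(A^{-1}B)$ can be obtained from a Cholesky factorization and one Hermitian Schur decomposition, whereas the algorithms based on the matrix square root use two consecutive decompositions. We prove that one is not enough if the matrix to be diagonalized is built from $A$ and $B$ by a fixed sequence of products, inversions, and linear combinations with constant coefficients. If $f$ is analytic and not rational, no such algorithm is exact for all matrix sizes. This holds even if it may continue with arbitrary functions of the computed eigenvalues and any finite number of arithmetic operations and radicals. In particular, the nested square roots in the matrix geometric mean cannot be replaced by unnested functions of Hermitian matrices. Approximating this mean to order $\kappa$ at $A=B=I$, for all sizes, takes $\Theta(\log\kappa)$ products and inversions, with or without analytic functions of one Hermitian matrix of the same size.

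## 1 Introduction

Let $A,B\in\mathbb C^{n\times n}$ be Hermitian, with $A$ positive definite. For any factorization $A=SS^*$ and any function $f$ defined on the spectrum of $A^{-1}B$, we have
$$
\varphi(A,B):=Af(A^{-1}B)=Sf(S^{-1}BS^{-*})S^*. \tag{1.1}
$$
The means of Kubo and Ando (1980) have this form, and $f(x)=\sqrt x$ gives the geometric mean $A\#B$.

Bini, Fasi, and Iannazzo (2025) compare two choices of $S$. The square root of $A$ leads to two Hermitian Schur decompositions, priced at $9n^3$ flops each, and to a total between $24n^3$ and $27n^3$ flops. The Cholesky factor leads to one decomposition and at most $13n^3$ flops. The later algorithms of Bini and Iannazzo (2026) also start from Cholesky factors.

Unlike sums, products, inverses, and matrix functions, the Cholesky factor depends on the choice of a basis. We ask whether this dependence is needed to save a decomposition, or whether a better identity than (1.1) would do the same.

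We fix $\lambda_0\in\mathbb R$ at which $f$ is analytic, and we only ask algorithms to work near $(I,\lambda_0I)$. An *expression* is a fixed sequence of products, inversions, and linear combinations with constant complex coefficients that starts from $I,A,B$ and is defined at $(I,\lambda_0I)$. Its value $H$ is an $N\times N$ block matrix whose blocks are among the computed matrices. Conjugate transposes can be simulated by doubling the number of operations. The *size* $s$ of an expression, defined in Section 2, is at most $N2^{m+2}$ if there are $m$ products and inversions.

A *one-round algorithm* has three stages.

- **S1.** Evaluate an expression $H$ whose value is Hermitian for Hermitian data.
- **S2.** Obtain a Schur decomposition $H=Q\varLambda Q^*$, and evaluate finitely many arbitrary functions of $\varLambda$.
- **S3.** Run a finite program of arithmetic operations, $k$th roots, and sign tests on constants and on the real and imaginary parts of all available numbers.

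The result must be correct whichever Schur decomposition is supplied. Several independent decompositions count as one round, since $H$ may be block diagonal. Stage S3 may include Cholesky factorizations.

**Theorem 1.** *Let $f$ be analytic at $\lambda_0$ and not rational. If a one-round algorithm with an expression of size $s$ returns $\varphi(A,B)$ for all Hermitian $n\times n$ pairs in a neighborhood of $(I,\lambda_0I)$, then $n<s^{33}$. If, moreover, $f$ is algebraic or is one of $\exp x$, $\log x$, and $x^\nu$ with $\nu\in\mathbb R$, this remains true when S3 may also evaluate real exponentials and logarithms.*

Thus a fixed sequence of products, inversions, linear combinations, and functions of Hermitian matrices that yields $\varphi$ for all $n$ must contain two nested matrix functions, unless $f$ is rational. At the prices above, it costs at least $18n^3$ flops. The count $24n^3$ can therefore be reduced by at most a quarter within this class, and the cost of the Cholesky–Schur algorithm is out of its reach.

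Some bound on $s$ is necessary. The expression
$$
H=\operatorname{diag}\bigl(A,\ B-(\lambda_0+1)A,\ \dots,\ B-(\lambda_0+n)A\bigr) \tag{1.2}
$$
has size at most $4(n+1)$. Near $(I,\lambda_0I)$ the spectra of its blocks form separate clusters, so $\varLambda$ determines their determinants, and hence the characteristic polynomial of $A^{-1}B$. Stage S2 can then supply the polynomial $q$ that interpolates $f$ at the eigenvalues, and S3 can return $Aq(A^{-1}B)$.

We next consider approximations. A *one-round formula* $\Phi$ evaluates a Hermitian expression $H$, adds the blocks of some matrix functions $g_1(H),g_2(H),\dots$ to the available matrices, and continues with products, inversions, and linear combinations. We denote its total number of products and inversions by $m$.

**Theorem 2.**

(a) *Let $f$ be $\exp x$, $\log x$, or $x^\nu$ with $\nu\in\mathbb R\setminus\mathbb Z$. Let $\Phi$ be a one-round formula, defined at $(I,\lambda_0I)$, whose functions $g_j$ are analytic at the eigenvalues of $H(I,\lambda_0I)$. Suppose that*
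$$\Phi(A,B)-\varphi(A,B)=O\bigl((\|A-I\|+\|B-\lambda_0I\|)^\kappa\bigr)$$
*for Hermitian pairs of each order $n$. Then $\kappa\le(N2^{m+2})^c$, where $c$ is an absolute constant.*

(b) *Fix a Hermitian expression $H$ of size $s$, an order $n\ge s^{33}$, and a neighborhood $\mathcal U$ of $(I,I)$ among positive definite pairs. There is $\gamma=\gamma(H,n,\mathcal U)$ such that every one-round formula based on $H$ and defined on $\mathcal U$, with arbitrary functions $g_j$, satisfies*
$$\sup_{\mathcal U}\|\Phi(A,B)-A\#B\|\ge\exp(-\gamma^{m+1}).$$

For $A\#B$ and bounded $N$, the resulting bounds on $m$ are sharp up to a constant factor. Indeed, the arithmetic–harmonic iteration (see Iannazzo, 2016) uses no Schur decomposition, converges quadratically, and reaches order $2^k$ at $(I,I)$ with $3k$ inversions.

We know of no earlier lower bound of this kind for (1.1). Hillar, Levine, and Rhea (2013) start from the nested-radical solution of $XAX=B$ and find word equations with no solution by radicals in uniquely divisible groups. Reutenauer (1996) proves that nested inversions cannot always be removed from noncommutative rational expressions. Klep and Volčič (2017) characterize the inclusion between the singular loci of two linear pencils. Shamovich and Volčič (2025) and Klep and Volčič (2026) describe noncommutative polynomials and rational functions with equal spectra.

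Comparing spectra for equality is not enough here, because an algorithm may recover the eigenvalues of the pencil indirectly, as in (1.2). We construct instead a curve of definite pairs along which the spectrum of $H$ is constant, while that of the pencil cannot be expressed by radicals.

Section 2 fixes the notation, and Section 3 contains the construction. We prove Theorem 1 in Section 4 and Theorem 2 in Section 5. Section 6 lists the questions that remain open.

## 2 Preliminaries

We describe the data by the pair $X=(X_1,X_2)$, where $A=I-X_1$ and $B=\lambda_0A+X_2$. Each nonzero root $z$ of
$$\chi(z):=\det(I-X_1-zX_2)$$
gives an eigenvalue $\lambda_0+1/z$ of $A^{-1}B$. For a pair $\rho=(\rho_1,\rho_2)$ of square matrices, we set
$$L(\rho,X):=I-\rho_1\otimes X_1-\rho_2\otimes X_2.$$

An expression has *size* $s\ge2$ if there are $M=(M_1,M_2)$ with $M_i\in\mathbb C^{s\times s}$, $C\in\mathbb C^{N\times s}$, and $E\in\mathbb C^{s\times N}$ such that
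$$
H(X)=(C\otimes I)L(M,X)^{-1}(E\otimes I) \tag{2.1}
$$
for $X$ of any order near $0$. Such realizations are classical (Berstel and Reutenauer, 2011). Sizes add under direct sums, and the Appendix shows that one can take $s=N2^{m+2}$.

We use (2.1) to define $H(X)$ whenever $L(M,X)$ is nonsingular. Suppose that $H(X)$ is Hermitian for small Hermitian $X$ of order $n$. Padding with zeros extends this property to all smaller orders. Being a rational identity, it then holds for every Hermitian $X$ of these orders at which $H$ is defined, even if $A$ is indefinite.

Let $\rho(t):=\bigl((I-tEC)^{-1}M_1,\,(I-tEC)^{-1}M_2\bigr)$. For $X$ of order $d$, the polynomial $P(t,X):=\det\bigl(L(M,X)-tEC\otimes I\bigr)$ satisfies
$$
P(t,X)=P(0,X)\det\bigl(I-tH(X)\bigr)=\det(I-tEC)^d\det L(\rho(t),X). \tag{2.2}
$$

Rational functions are algebraically independent if and only if their gradients are linearly independent at some point. We call an algebraic element *solvable* over a field if it can be expressed by radicals over that field.

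## 3 Isospectral families

In this section, $H$ is an expression of size $s$ that is Hermitian for Hermitian pairs of order at most $s^{33}$, and $\ell:=s^{27}$.

### 3.1 Complex pairs

By (2.2), the spectrum of $H$ is governed by the pairs $\rho(t)$. That of the pencil is governed in the same way by the scalar pairs $(1,z)$. We first separate these two families by a polynomial. The dimension count follows an idea from the theory of algebras of linear growth (Small and Warfield, 1984).

**Lemma 3.** *There is a complex polynomial $p$ in two noncommuting variables such that $p(\rho(t))\equiv0$ and $p(1,z)$ is not constant. Each word of $p$ has length at least $2$, and these lengths add up to at most $\ell$.*

*Proof.* Over the algebraic closure $\mathbb K$ of $\mathbb C(t)$, bring $\rho$ to block upper triangular form with irreducible diagonal blocks. Call a block *special* if $\rho_1$ is the identity on it. By irreducibility, a special block is a scalar pair $(1,\zeta)$.

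We claim that $\zeta\in\mathbb C$. Otherwise $\zeta$ is a nonconstant algebraic function of $t$, and $\det(I-X_1-\zeta X_2)$ divides $P(t,X)$ as a polynomial in the entries of a $2\times2$ pair $X$. Choose an open set of nonreal $t$ on which the coefficients of this factorization are analytic, and which $\zeta$ maps onto an open set $U$ of nonreal numbers. The Hermitian pairs for which $\chi$ has a simple root in $U$ form an open set. This set is not empty, as we see by taking
$$
I-X_1=\begin{bmatrix}0&z\\ \bar z&0\end{bmatrix},\qquad X_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad z\in U.
$$
Hence it contains a pair with $P(0,X)\ne0$. By (2.2), the Hermitian matrix $H(X)$ then has a nonreal eigenvalue $1/t$. This proves the claim.

On a nonspecial block, the words in $\rho_1,\rho_2$ span the full matrix algebra over $\mathbb K$, by Burnside's theorem. Words of length less than $s^2$ suffice, because the span grows strictly with the length until it stabilizes. Since $\rho_1-I\neq0$ on the block, the products $\omega(\rho_1-I)\omega'$, with $\omega,\omega'$ such words, also span the full algebra. Let $u$ be a generic complex combination of the polynomials $\omega(x_1-1)\omega'$. Then $\deg u<2s^2$, $u(1,z)\equiv0$, and $u(\rho)$ is nonsingular on every nonspecial block.

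If $q$ has degree at most $D$, then $\det(I-tEC)^Dq(\rho)$ is a matrix polynomial in $t$ of degree at most $sD$. These values $q(\rho)$ therefore lie in a complex vector space of dimension at most $2s^3D$. Take $k=4s^5$. The $(k+1)^2$ polynomials $u^ix_2^j$, $0\le i,j\le k$, have degree at most $2s^2k$, so their values lie in a space of dimension at most $k^2$. We obtain a relation
$$\sum_{i\ge i_0}u(\rho)^iq_i(\rho_2)=0,\qquad q_i\in\mathbb C[z],\quad q_{i_0}\ne0.$$
The polynomial $q=\sum_{i\ge i_0}u^{i-i_0}q_i(x_2)$ vanishes on all nonspecial blocks, and $q(1,z)=q_{i_0}(z)$. Multiply $q$ by $x_2-\zeta$ for each special block, and raise the result to the power $s$. This gives a polynomial of degree at most $D=9s^8$ that vanishes at $\rho$ but not identically at $(1,z)$.

To reduce the number of terms, choose words of length at most $D$ whose values at $\rho$ form a basis over $\mathbb C$ of the span of all such values. Expanding any other word in this basis gives a relation with at most $2s^3D+1$ terms. These relations span all polynomials of degree at most $D$ that vanish at $\rho$, so one of them does not vanish identically at $(1,z)$. Multiplying it by $x_2^2$ gives $p$, of total length at most $(2s^3D+1)(D+2)\le190s^{19}\le\ell$. ∎

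The next lemma turns $p$ into a perturbation of the data. It is a rank-one form of the algebraization trick of Klep and Volčič (2017, Lemma 3.1). We write $X^\flat$ for the pair $X$ with its first row and column removed.

**Lemma 4.** *A pair $X$ of order $d$ can be bordered to a pair $\widehat X$ of order $d+\ell$, with a border that depends only on a vector $v\in\mathbb C^d$ and is affine in $v$, so that for every pair $\sigma$*
$$
\det L(\sigma,\widehat X)=\det\bigl(L(\sigma,X)-p(\sigma)\otimes ve_1^T\bigr),\qquad \det L(\sigma,\widehat X^\flat)=\det L(\sigma,X^\flat).
$$
*In particular, $P(t,\widehat X)=\det(I-tEC)^\ell P(t,X)$.*

*Proof.* For each term $c\,x_{i_1}\cdots x_{i_r}$ of $p$, introduce new indices $a_1<\dots<a_{r-1}$, and let $a_r=1$. Put $cv$ in the first $d$ positions of column $a_1$ of $\widehat X_{i_1}$, and set $(\widehat X_{i_j})_{a_{j-1},a_j}=1$ for $j=2,\dots,r$. All other new entries are zero, and we pad with zeros up to order $d+\ell$.

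The part of $L(\sigma,\widehat X)$ belonging to the new indices is unipotent. In its Schur complement, each term of $p$ contributes $-c\,\sigma_{i_1}\cdots\sigma_{i_r}\otimes ve_1^T$, which gives the first identity. The second holds because $\widehat X^\flat$ is block upper triangular. The last follows from (2.2) and $p(\rho(t))=0$. ∎

### 3.2 Hermitian pairs

The vector $v$ changes the spectrum of the pencil and not that of $H$, but $\widehat X$ is not Hermitian. We reach Hermitian pairs by counting parameters. As in Schwenk's (1973) construction of cospectral trees, one index plays a distinguished role.

Write a pair of order $d$ as $X=(\alpha,\beta,Y)$, where $\alpha=(X_1)_{11}$, $\beta=(X_2)_{11}$, and $Y$ collects the other entries. Then
$$
\chi(z)=\chi^\flat(z)\bigl(w(z)-\alpha-\beta z\bigr),\qquad \chi^\flat(z):=\det(I-X_1^\flat-zX_2^\flat), \tag{3.1}
$$
where $w$ depends only on $z$ and $Y$. Consider two families of rational functions of $Y$:
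$$h_{t,\alpha,\beta}=P(t,X)/P(0,X)\qquad\text{and}\qquad w(z).$$
They are indexed by the rational numbers $t,\alpha,\beta,z$ for which $I-tEC$ and $I-\alpha M_1-\beta M_2$ are nonsingular. For $d\le s^{33}$, all of them are real on Hermitian pairs.

**Lemma 5.** *For some order $d$ with $5\le d\le s^{33}$ and some $z_0\in\mathbb Q$, the function $w(z_0)$ is transcendental over the field generated over $\mathbb C$ by the functions $h_{t,\alpha,\beta}$.*

*Proof.* Let $r(d)$ be the transcendence degree of the first family, and $r^+(d)$ that of both families together. The polynomial $P$ has degree at most $sd$ in $t$ and at most $s$ in each of $\alpha$ and $\beta$. Every $h_{t,\alpha,\beta}$ is a rational function of its coefficients, so
$$r(d)\le(s+1)^2(sd+1)\le(s+1)^3d. \tag{3.2}$$

Now evaluate the functions of order $d+\ell$ at the pairs $\widehat X$ of Lemma 4. Their denominators do not vanish identically, so this substitution cannot increase the transcendence degree. The functions $h_{t,\alpha,\beta}$ become nonzero constant multiples of those of order $d$, and they do not depend on $v$.

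The functions $w(z)$ become affine in $v$. When $X_1=0$ and $X_2$ is the upper shift matrix, their linear parts are
$$-p(1,z)(v_1+zv_2+\dots+z^{d-1}v_d).$$
For $d$ suitable values of $z$, these forms are linearly independent. The Jacobian with respect to $(Y,v)$ is block triangular, and we conclude that
$$r^+(d+\ell)\ge r(d)+d.$$

Let $J=s^6$. If $r^+(j\ell)=r(j\ell)$ for $j=2,\dots,J$, then $r(J\ell)\ge\ell J(J-1)/2$. This contradicts (3.2), because $J-1>2(s+1)^3$. ∎

We can now give the example on which Theorem 1 rests.

**Theorem 6.** *For some $d$ with $5\le d\le s^{33}$, every neighborhood of $0$ contains an analytic arc $X(\tau)$ of Hermitian $d\times d$ pairs with the following properties.*

(a) *The entries of $X(\tau)$ generate over $\mathbb C$ a finite extension $F$ of $\mathbb C(\tau)$, and the spectrum of $H(X(\tau))$ does not depend on $\tau$.*

(b) *The Galois group over $F$ of the eigenvalues $\lambda_1,\dots,\lambda_d$ of $A^{-1}B$ contains the alternating group. In particular, no $\lambda_i$ is solvable over $F$.*

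(c) *Given an irreducible $\psi\in\mathbb C[x,y]$ of degree at least $2$ in $y$, the arc can be chosen so that $\sum_if_i$ and $\sum_i\lambda_if_i$ are not both solvable over $F$, for any choice of roots $f_i$ of $\psi(\lambda_i,y)=0$.*

*Proof.* Take $d$ and $z_0$ from Lemma 5. Let $K_0\subset\mathbb C$ be a countable algebraically closed field containing $\lambda_0$, the entries of $C,M_1,M_2,E$, and the coefficients of $\psi$. Let $K$ be the field of rational functions of $X$ over $K_0$. As coordinates, we use the $2d^2$ real parameters of a Hermitian pair. They are also complex linear coordinates on the space of all pairs.

*Part (a).* Set $\tau=w(z_0)$. Choose a transcendence basis among the $h_{t,\alpha,\beta}$, and add coordinates of $Y$ to obtain a list $\eta$ such that $(\tau,\eta)$ is a transcendence basis of $K_0(Y)$. Then $K$ is a finite extension of $K_1(\tau)$, where $K_1=K_0(\eta,\alpha,\beta)$.

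Choose a small Hermitian pair $X^0=(\alpha^0,\beta^0,Y^0)$ whose coordinates are algebraically independent over $K_0$. Every nonzero element of $K$ is finite and nonzero at $X^0$. In particular, $(\tau,\eta,\alpha,\beta)$ are local real analytic coordinates there.

Define the arc by varying $\tau$ and fixing the other coordinates. Each $h_{t,\alpha,\beta}$ is algebraic over $K_0(\eta)$, and so is constant on the arc. By continuity in $(t,\alpha,\beta)$, the same is true of $\det(I-tH)$. Restriction to the arc embeds $K$ in a field of functions of $\tau$ and maps $K_1$ into $\mathbb C$. Thus $F=K\mathbb C$ is finite over $\mathbb C(\tau)$.

*Part (b).* Let $\widetilde K=K\overline{K_1}$, where a bar denotes algebraic closure. This is a Galois extension of $K$. The field $F$ arises from $\widetilde K$ by enlarging the algebraically closed field of constants $\overline{K_1}$ to $\mathbb C$. Hence a polynomial over $\widetilde K$ has the same Galois group over $\widetilde K$ and over $F$.

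Over $K$, the characteristic polynomial of the generic matrix $A^{-1}B$ has Galois group $S_d$. Its group over $\widetilde K$ is a normal subgroup of $S_d$. Since $d\ge5$, it suffices to show that $\chi$ does not split over $\widetilde K$.

Let primes denote derivatives in $z$. In the coordinates $(\tau,\eta,z)$,
$$
\det\frac{\partial(w-zw',\,w')}{\partial(\tau,z)}=w''\,\frac{\partial w}{\partial\tau}.
$$
The second factor equals $1$ at $z=z_0$. The first is not identically zero, since $w=1-z^2$ for $X_1=0$ and $X_2=e_1e_2^T+e_2e_1^T$. Hence $\eta$, $w-zw'$, and $w'$ are algebraically independent.

Take $z_*\in\mathbb C$ transcendental over $K_0(Y^0)$, evaluate $w$ at $Y^0$, and set
$$\beta_*=w'(z_*),\qquad\alpha_*=w(z_*)-z_*\beta_*,\qquad X_*=(\alpha_*,\beta_*,Y^0).$$
The values of $\eta,\alpha,\beta$ at $X_*$ are algebraically independent over $K_0$. By (3.1), at $X_*$ the polynomial $\chi$ is nonzero and has the multiple root $z_*$.

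Suppose that $\chi$ splits over $\widetilde K$. Then it splits once we adjoin to $K$ the roots of some monic separable polynomial over $K_1$. At $X_*$, that polynomial has holomorphic coefficients and nonzero discriminant, so its roots are holomorphic. Thus $\chi$ splits over the field of meromorphic germs at $X_*$.

The holomorphic germs form a unique factorization domain. By Gauss's lemma, $\chi$ is a product of factors that are linear in $z$ and have holomorphic coefficients. Two of these vanish at $(X_*,z_*)$, so $\partial\chi/\partial\alpha$ vanishes there. But (3.1) gives $\partial\chi/\partial\alpha=-\chi^\flat(z_*)\ne0$, a contradiction.

*Part (c).* Write $A^{-1}B=W\operatorname{diag}(\lambda_1,\dots,\lambda_d)W^{-1}$, where the first row of $W$ consists of ones. The field $K(\lambda_1,\dots,\lambda_d)$ has transcendence degree $2d^2$ over $K_0$. It is generated by the entries of $A$, the other entries of $W$, and the $\lambda_i$. These are $2d^2$ elements, so they are algebraically independent.

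Let $\varOmega$ be the algebraic closure of the field generated over $K_0$ by all of them except $\lambda_1$. It contains $f_2,\dots,f_d$. Since $\psi$ is absolutely irreducible, $f_1\notin\varOmega(\lambda_1)$. Some automorphism $\sigma$ of $\overline K$ therefore moves $f_1$ and fixes $K$, all the $\lambda_i$, and $f_2,\dots,f_d$. With $\theta_j=\sum_i\lambda_i^jf_i$, we get
$$\lambda_1=\frac{\sigma\theta_1-\theta_1}{\sigma\theta_0-\theta_0}.$$

An element of $\overline K$ is solvable over $F$ exactly when it is solvable over $\widetilde K$. Such elements form a field, which $\sigma$ preserves because $\widetilde K/K$ is normal. If this field contained $\theta_0$ and $\theta_1$, it would contain $\lambda_1$, contrary to (b). ∎

## 4 Exact algorithms

Along the arc of Theorem 6, the Schur decomposition supplies nothing that arithmetic and square roots could not.

*Proof of Theorem 1.* Suppose that $n\ge s^{33}$. Take the arc of Theorem 6, with $\psi$ the minimal polynomial of $f$ if $f$ is algebraic. Pad it with zeros to order $n$, and run the algorithm on it.

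With the eigenvalues in increasing order, $\varLambda$ is constant, and so are the function values in S2. The spectral projectors of $H$ are polynomials in $H$ with constant coefficients. On a subinterval, we obtain an admissible $Q$ by applying the Gram–Schmidt process to selected columns of these projectors.

By shrinking the interval finitely many times, we may assume that every computed number is an analytic function of $\tau$ that vanishes either everywhere or nowhere. The outcomes of the sign tests are then fixed. All computed numbers lie in a field $G$ obtained from $F$ by successively adjoining radicals and, if allowed, exponentials and logarithms. Taking traces of $(A^{-1}B)^jA^{-1}\varphi(A,B)$ on the leading $d\times d$ block gives
$$
\sum_{i=1}^d\lambda_i^jf(\lambda_i)\in G,\qquad j=0,1,\dots,d-1. \tag{4.1}
$$
This is a Vandermonde system, so $f(\lambda_1)$ is algebraic over $G$.

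We claim that every element of $G$ that is algebraic over $F$ is solvable over $F$. Each field of the tower is closed under differentiation. If an adjoined exponential is algebraic over the previous field, the logarithmic derivative of its norm shows that one of its powers lies in that field. If an adjoined logarithm is algebraic, the derivative of its trace shows that it already lies in that field.

Thus each step is radical or purely transcendental. A transcendental step leaves the Galois group of a polynomial over $F$ unchanged, and a radical step replaces it by a normal subgroup with cyclic quotient. The intersection of $G$ with any finite Galois extension of $F$ is therefore a tower of cyclic extensions, which proves the claim.

If $f$ is algebraic, (4.1) now contradicts Theorem 6(c). If $f$ is transcendental and only radicals are allowed, then $f(\lambda_1)$ is algebraic over $\mathbb C(\tau)$. It is then algebraic over $\mathbb C(\lambda_1)$, because $\lambda_1$ is not constant. This is again a contradiction.

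It remains to treat $\exp x$, $\log x$, and $x^\nu$ with $\nu$ irrational, when exponentials and logarithms are allowed. We use the theorem of Ax (1971): if $k\ge1$ analytic functions $a_1,\dots,a_k$ on an interval are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(a_1,e^{a_1},\dots,a_k,e^{a_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.

Let the tower have $k$ transcendental steps, so that $G$ has transcendence degree $k+1$. The $j$th such step adjoins one of $a_j$ and $e^{a_j}$ to a field that contains the other. The $a_j$ are independent over $\mathbb Q$ modulo constants, since a relation would make the last step involved algebraic. Suppose that $a$ and $e^a$ are both algebraic over $G$. By Ax's theorem, $a$ is a constant plus a rational combination of the $a_j$. Hence $G$ contains $a$ and a positive power of $e^a$.

For $f=\exp$ we apply this to $a=\lambda_1$, and for $f=\log$ to $a=\log\lambda_1$. For $f(x)=x^\nu$, let again $a=\log\lambda_1$. The field $G(a,e^a,e^{\nu a})$ has transcendence degree at most $k+2$, so $a,\nu a,a_1,\dots,a_k$ are dependent modulo constants. Since $\nu$ is irrational, this gives $a\in G$, and the previous observation applies.

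In all three cases a positive power of $\lambda_1$ lies in $G$. Thus $\lambda_1$ is solvable over $F$, contrary to Theorem 6(b). ∎

## 5 Approximate formulas

On a family along which $H$ has constant spectrum, each $g_j(H)$ is a fixed polynomial in $H$. A one-round formula is then a rational function of the data, and we can bound its degree.

*Proof of Theorem 2(a).* Let $s=N2^{m+2}$. The difference $\Phi-\varphi$ is holomorphic near $X=0$, and its Taylor coefficients are determined by its values on Hermitian pairs. The error bound $O(\|X\|^\kappa)$ therefore holds for complex pairs too.

Apply Lemma 4 with $d=1$ and $X=0$, and call the result $\widehat X(v)$. Let $Z$ be diagonal, with entry $\xi^{j-r}$ at the index $a_j$ of a word of length $r$, and with all other diagonal entries equal to $1$. As $\xi\to0$,
$$
Z^{-1}\widehat X(\xi^\ell)Z=O(\xi),\qquad e_1^TZ=e_1^T,\qquad\|Z^{-1}\|\le1. \tag{5.1}
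$$
Since $\Phi$ and $\varphi$ commute with similarities, both are defined at $\widehat X(v)$ for small $v\ne0$.

For $x$ near $\lambda_0$, put $z=1/(x-\lambda_0)$ and $v=1/p(1,z)$, so that $v=O(x-\lambda_0)$. Back substitution gives a null vector $y$ of $I-\widehat X_1-z\widehat X_2$ with $y_1=1$. Its other entries are zero or powers of $z$ with exponent at most $\ell$. Since $A^{-1}By=xy$, we have $e_1^TA^{-1}\varphi\,y=f(x)$. By (5.1), the function $r(x):=e_1^TA^{-1}\Phi\,y$ satisfies
$$
r(x)-f(x)=O\bigl(|x-\lambda_0|^{\kappa/\ell-\ell}\bigr). \tag{5.2}
$$

We now bound the degree of $r$. By Lemma 4, $\det L(M,\widehat X)=1$, and $v$ occurs in only $s$ rows of $L(M,\widehat X)$. Hence $H(\widehat X(v))$ is a polynomial in $v$ of degree at most $s$. Its characteristic polynomial does not depend on $v$. By Hermite interpolation, each $g_j(H)$ is a polynomial in $v$ of degree at most $sN(\ell+1)$.

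Any linear combination of $I$, $A$, $B$, and the blocks of the $g_j(H)$ thus has McMillan degree at most $s^2(\ell+1)^2$. This degree bounds the degree of each entry, is subadditive under sums and products, and is unchanged by inversion (Kailath, 1980). Each product or inversion therefore at most triples the bound for linear combinations of the available matrices. It follows that $r$ is rational, of degree $D\le3^ms^{O(1)}\le s^{O(1)}$.

For $f=\log$, consider $f'-r'$, and in the other cases $f'/f-r'/r$. This is a nonzero rational function of degree at most $2D+1$, so $r-f$ vanishes at $\lambda_0$ to order at most $2D+2$. From (5.2), we get $\kappa\le\ell(\ell+2D+2)\le s^{O(1)}$. ∎

For part (b) we use the Hermitian arc, together with the capacity argument for Zolotarev's problem (Gonchar, 1969).

*Proof of Theorem 2(b).* Take the arc of Theorem 6 with $\lambda_0=1$ and $\psi=y^2-x$, padded so as to lie in $\mathcal U$. We have $\sqrt{\lambda_1}\notin F(\lambda_1)$. Otherwise the traces of $\sqrt{\lambda_1}$ and $\lambda_1\sqrt{\lambda_1}$ from $F(\lambda_1)$ to $F$ would contradict Theorem 6(c). Let $\varSigma$ be the compact Riemann surface of the field $F(\sqrt{\lambda_1})$, and let $\iota$ be the involution that fixes $F(\lambda_1)$ and changes the sign of $\sqrt{\lambda_1}$.

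On the arc, each $g_j(H)$ is a linear combination of the spectral projectors of $H$. The poles on $\varSigma$ of these projectors and of $A$ and $B$ are bounded by a divisor that does not depend on $\Phi$. Linear combinations preserve such a bound. A product, or an inversion by Cramer's rule, multiplies the degree of the bounding divisor by at most $2n$.

Let $y$ be an eigenvector of $A^{-1}B$ for $\lambda_1$, with entries in $F(\lambda_1)$ and with $y_j=1$ for some $j$. Set
$$r=e_j^TA^{-1}\Phi\,y,\qquad R=\frac{r-\sqrt{\lambda_1}}{r+\sqrt{\lambda_1}}.$$
Then $R$ is meromorphic on $\varSigma$, its degree is at most $\gamma_1(2n)^m$, and $R\circ\iota=1/R$. Here and below, the constants $\gamma_i$ do not depend on $\Phi$.

Let $\varepsilon$ be a bound on the error of $\Phi$ on $\mathcal U$, which we may assume to be small. On a fixed compact subarc $\varGamma$ we have $|R|\le\delta:=\gamma_2\varepsilon<1$, and so $|R|\ge1/\delta$ on $\iota(\varGamma)$. Truncate $\log|R|/(2\log(1/\delta))$ to the range $[-1/2,1/2]$. The result equals $-1/2$ on $\varGamma$ and $1/2$ on $\iota(\varGamma)$. By a change of variables, its Dirichlet integral is $\pi\deg R/\log(1/\delta)$.

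This integral is at least the capacity of the condenser formed by the two arcs, which is positive. Hence $\log(1/\delta)\le\gamma_3(2n)^m$, and the bound follows. ∎

## 6 Conclusions

For analytic nonrational $f$, the two Hermitian Schur decompositions in the square root algorithms cannot be reduced to one by any fixed basis-free identity with constant coefficients that holds for all $n$. The saving in the Cholesky–Schur algorithm needs a step outside this class, and that step must come before the decomposition. For approximations of the geometric mean, in the two senses of Theorem 2, one decomposition reduces the number of products and inversions by at most a constant factor.

The bounds are asymptotic, and we have not tried to optimize the exponent $33$. The least size of an exact one-round algorithm lies between $n^{1/33}$ and $4(n+1)$, and the least cost of an exact basis-free formula lies between $18n^3$ and $24n^3$ flops. Our arguments do not cover coefficients in S1 that depend on the data, such as scalings by norms. It also remains open whether the constant in Theorem 2(b) can be bounded in terms of $s$, $n$, and $\mathcal U$ alone.

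## Appendix

We verify that $s=N2^{m+2}$ is admissible in (2.1), omitting the factors $\otimes I$. Suppose that every matrix computed so far has the form $c^TL^{-1}e$. Here the vector $c$ varies, while the vector $e$ and the affine pencil $L$, of order $k$ and nonsingular at $X=0$, are fixed. For $I,X_1,X_2$ we can take $k=3$, and linear combinations only change $c$.

For a product and for an inverse, we use respectively
$$
\begin{bmatrix}L&0\\-eb^T&L\end{bmatrix}\begin{bmatrix}u_1\\u_2\end{bmatrix}=\begin{bmatrix}e\\0\end{bmatrix},
\qquad
\begin{bmatrix}L&0&0\\0&L&-e\\0&c^T&0\end{bmatrix}\begin{bmatrix}u_1\\u_2\\u_3\end{bmatrix}=\begin{bmatrix}e\\0\\1\end{bmatrix}.
$$
The first system gives $c^Tu_2=(c^TL^{-1}e)(b^TL^{-1}e)$, and the second gives $u_3=(c^TL^{-1}e)^{-1}$. Both are nonsingular at $X=0$ and retain $u_1=L^{-1}e$.

Thus $k+1$ at most doubles at each step, and $k<2^{m+2}$ at the end. We take one copy of the system for each block column of $H$, and multiply by the inverse of the constant coefficient to obtain (2.1).
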